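# Exact Error Rates for Automatic Relevance Determination with Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines how many terms automatic relevance determination (ARD) adds and misses when the features are correlated. We consider large orthogonally invariant libraries with an arbitrary bounded spectrum, including libraries with more columns than rows. Under a stability condition on a scalar problem, the evidence maximizer with inflated noise variance obeys the error formulas for orthogonal features, with a new threshold and noise level given by explicit equations. We prove stability for every spectrum when the inflation is large and the signal sufficiently sparse, and for every inflation when the condition number is near one. We then compare inflation with sequential thresholding. For Gaussian libraries of any shape, sparse signals and small noise, inflation lowers both error rates of ARD and misses exponentially fewer terms than thresholding at any threshold. This comparison requires no stability assumption.

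## 1 Introduction

Library methods for system identification succeed only if they select the correct terms. ARD, also called sparse Bayesian learning, makes this selection by maximizing the evidence over one prior variance per term [2, 3]. For orthogonal features it is known not to recover the sparsity pattern [4].

Rudy and Sapsis [1] quantified this failure and studied five remedies. In one of them, ARDvi, the noise variance is multiplied by a factor $\alpha$. For orthogonal features its false positive rate is $1-\operatorname{erf}\sqrt{\alpha/2}$ at every noise level, and it has the same error rates as one of their thresholding methods. They left the correlated case open, and their experiments show that it behaves differently. In their Table 1, inflation lowers the mean number of added terms from 65.38 to 35.13 and also lowers the number of missed terms from 2.15 to 1.84, while every thresholding method raises the latter. The orthogonal formulas rule out such a simultaneous gain.

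The closest later work is that of Xiao and Slock [5], who derive scalar equations for stationary points of the evidence with iid Gaussian features. They assume a uniformly positive Hessian, bounded hyperparameters and few support changes along certain continuation paths, and they leave other designs open. Exact asymptotics are also available for convex penalties with orthogonally invariant designs [6], and for separable nonconvex penalties with iid Gaussian designs [7]. The ARD penalty is neither convex nor separable, and it depends on the design.

We compute the limiting error rates of the evidence maximizer for an arbitrary spectrum, and use them to explain the effect seen in [1]. Falsely selected terms act as extra noise on the true ones. Inflation removes this noise. Thresholding acts only after the noise has caused true terms to be lost. The strategy of matching a Gaussian comparison bound with a message passing construction is taken from [7]. The use of an effective noise level to compare selection rules follows [8].

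Section 2 fixes notation and introduces the scalar problem. Section 3 derives the error rates of ARDvi and gives ranges in which the problem is stable. Section 4 bounds the errors of ARD and of thresholding without assuming stability. Section 5 compares the methods at small noise, and Section 6 discusses limitations. Three lemmas are proved in the appendices.

## 2 Setup

We observe $y=\Theta\xi+\nu$, where $\Theta\in\mathbb R^{m\times d}$ has columns $\theta_i$ and $\nu\sim\mathcal N(0,\sigma^2I)$. ARDvi uses the working variance $\alpha\sigma^2$, and $\alpha=1$ gives ARD. We divide $y$ and $\xi$ by $\sqrt\alpha\,\sigma$, so that the working variance is one and $\nu\sim\mathcal N(0,I/\alpha)$. The loss is
$$L(\gamma)=\log|\Sigma|+y^T\Sigma^{-1}y,\qquad \Sigma=I+\Theta\operatorname{diag}(\gamma)\Theta^T,\qquad\gamma\ge0 .$$
It satisfies $L(\gamma)-\|\nu\|^2=d\min_x\mathcal L(x,\gamma)$, where, with $0/0=0$,
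$$\mathcal L(x,\gamma)=\frac1d\Big(\|y-\Theta x\|^2-\|\nu\|^2+\sum_i\frac{x_i^2}{\gamma_i}+\log|\Sigma|\Big).$$
The minimizing $x$ is the posterior mean. Put $e=\Theta^T(y-\Theta x)$ and $c_i=\theta_i^T\Sigma^{-1}\theta_i\le\|\theta_i\|^2$. The KKT conditions are
$$x_i=\gamma_ie_i,\qquad e_i^2\le c_i\ \text{ with equality if }\gamma_i>0. \tag{1}$$
In particular $x_ie_i=\gamma_ic_i\le1$. A term is selected if $\gamma_i>0$. We write $FP$ for the fraction of zero coefficients that are selected, and $FN$ for the fraction of nonzero coefficients that are not.

We let $d\to\infty$ under two assumptions.

* $\Theta^T\Theta=O^T\operatorname{diag}(\rho_i)O$ with $O$ Haar orthogonal. The $\rho_i$ are deterministic and lie in $[\rho_-,\rho_+]$, with $\rho_-=0$ allowed. Their empirical law converges to a law $\mu$ that has mean one and is not a point mass.
* The empirical law of the deterministic vector $\xi$ converges, with its second moment, to the law of a variable $X$. The fraction of nonzero entries tends to $\beta=P(X\ne0)\in(0,1)$.

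A *Gaussian library* has iid $\mathcal N(0,1/m)$ entries and $m/d\to\delta\in(0,\infty)$. It satisfies the first assumption after conditioning on its eigenvalues.

### 2.1 The spectrum and the scalar estimator

For $b>-\rho_-$ define
$$\chi(b)=\int\frac{d\mu}{\rho+b},\qquad u(b)=\int\frac{\rho\,d\mu}{\rho+b},\qquad A(u(b))=\frac1{\chi(b)}-b=\frac{u(b)}{\chi(b)} .$$
The map $b\mapsto u$ is a decreasing bijection onto an interval $(0,u_+)$. The function $A$ is positive, has $A'<0$, and is analytic at zero with $A(0)=1$. For Gaussian libraries $A(u)=1-u/\delta$.

Let $p_c(x)=\min_{g\ge0}\{x^2/g+\log(1+cg)\}$, with minimizer $g_c(x)$. This is the ARD penalty for a single feature [3]. It is increasing and concave in $|x|$, and equals $2\sqrt c|x|+O(x^2)$ near zero. For $x>0$ it satisfies $p_c'\le\min(2\sqrt c,2/x)$ and $p_c''\ge-c$.

For $2a>c$ let $\eta(z)$ be the unique minimizer of $a(x-z)^2+p_c(x)$. It vanishes exactly when $|z|\le\zeta:=\sqrt c/a$. Otherwise it has the sign of $z$, and there is a unique $s\in(0,1)$ with
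$$\sqrt c\,|z|=s^{-1}+(c/a-1)s,\qquad \sqrt c\,|\eta|=s^{-1}-s,\qquad 1+c\,g_c(\eta)=s^{-2}. \tag{2}$$
There $\eta'\ge1$. We set $s=1$ when $|z|\le\zeta$.

### 2.2 The scalar problem

Let $Z\sim\mathcal N(0,1)$ be independent of $X$. A pair $(Y,G)$ with $G\ge0$, defined jointly with $(X,Z)$, is *admissible* if $W=Y-X$ has $q=EW^2<\infty$ and $t=E[WZ]\ge0$. Its cost is
$$J=\phi(q,t)+E[Y^2/G]+\Lambda(G),$$
where
$$\phi(q,t)=\sup_{0<u<u_+}\Big\{A(u)\Big(q-\frac{t^2}u\Big)-\frac u\alpha\Big\},\tag{3}$$
$$\Lambda(G)=\inf_{0\le u<u_+}\big\{E\log(1+A(u)G)+\psi(u)\big\},\qquad \psi(u)=\int_0^u\log\frac{A(r)}{A(u)}\,dr .$$
Let $J_*=\inf J$. For $\bar q\ge q$, we write $J(\bar q)$ for the cost with $\phi(\bar q,t)$ in place of $\phi(q,t)$.

As a function of $b$, the expression in (3) equals
$$(q-t^2)/\chi(b)-bq-u(b)/\alpha, \tag{4}$$
which is strictly concave. An interior critical point is therefore the unique maximizer. In that case $\phi$ is locally $C^1$, with gradient $(a,-2a\tau)$, where $a=A(u)$ and $\tau=t/u$. Letting $b\downarrow0$ shows that $\phi\ge-1/\alpha$.

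Differentiation shows that a finite $\Lambda(G)$ is attained at the unique root $\bar u$ of $\bar u=E[cG/(1+cG)]$ with $c=A(\bar u)$.

The stationarity equations for $Y=\eta(X+\tau Z)$ and $G=g_c(Y)$ are
$$a=A(u),\quad u=E\eta',\qquad c=A(\bar u),\quad \bar u=E[1-s^2],\qquad \tau^2=\frac{1/\alpha-A'(u)\,q}{A(u)-uA'(u)} . \tag{5}$$
Here $t=u\tau$ by Stein's identity, and the last equation says that $u$ is critical in (3). For Gaussian libraries these agree with the equations of [5].

**Definition.** The problem is *stable* if $J$ has a minimizer that is unique in law, this minimizer is given by a solution of (5), and
$$2a>c,\qquad |A'(u)|\,\big(E\eta'^2-u\big)<A(u). \tag{6}$$
The second inequality is the de Almeida–Thouless condition for this model.

## 3 Variance Inflation

### 3.1 Sparsity properties of ARDvi for correlated features

**Theorem 1.** *Suppose the problem is stable, with minimizer $(Y,G)$. Let $\hat\gamma$ be a global minimizer of $L$, or any KKT point with $L(\hat\gamma)\le\min L+o_P(d)$, and let $\hat x$ be its posterior mean. Then, in probability, the empirical law of $(\xi_i,\hat x_i,\hat\gamma_i)$ converges to the law of $(X,Y,G)$, $\|\hat x-\xi\|^2/d\to q$, and*
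$$FP\to1-\operatorname{erf}\sqrt{\alpha_*/2},\qquad \alpha_*=\frac{c}{a^2\tau^2},$$
$$FN\to\frac12E\Big[\operatorname{erf}\frac{X+\zeta}{\tau\sqrt2}-\operatorname{erf}\frac{X-\zeta}{\tau\sqrt2}\ \Big|\ X\ne0\Big].$$

Setting $A\equiv1$ gives $\alpha_*=\alpha$ and recovers the formulas of [1]. The proof uses three lemmas, proved in Appendices A, B and C. We write $\Lambda(\gamma)$ for $\Lambda$ of the empirical law of $\gamma$.

**Lemma 1.** *For some $K_d\to\infty$, $\sup_{\gamma\in[0,K_d]^d}|d^{-1}\log|\Sigma|-\Lambda(\gamma)|\to0$ in probability. Moreover, $\Lambda$ is lower semicontinuous under weak convergence on $[0,\infty]$, and*
$$0\le\log|\Sigma(\gamma)|-\log|\Sigma(\gamma\wedge K)|\le\sum_i\log_+(\gamma_i/K).$$

Thus, for any data-dependent $\gamma$ whose empirical law tends to that of $G$, the lower limit of $d^{-1}\log|\Sigma|$ is at least $\Lambda(G)$. It converges to $\Lambda(G)$ if $\log(1+\gamma_i)$ is uniformly integrable.

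**Lemma 2.** *(a) Every minimizing sequence for $J$ has a subsequence converging in law to a minimizer. If the problem is stable, $q$ and $t$ converge too.*

*(b) Let $\mathcal A_d$ be deterministic sets of pairs $(x,\gamma)$, and let $\ell_d\to\ell$. Suppose $P(\inf_{\mathcal A_d}\mathcal L\le\ell_d)\not\to0$. Then along a subsequence there are $(x,\gamma)\in\mathcal A_d$ and an admissible pair $(Y,G)$ such that the empirical law of $(\xi_i,x_i,\gamma_i)$ tends to that of $(X,Y,G)$, $\|x-\xi\|^2/d\to\bar q\in[q,\infty)$, and $J(\bar q)\le\ell$.*

**Lemma 3.** *If the problem is stable, then $\min\mathcal L\le J_*+o_P(1)$.*

*Proof of Theorem 1.* Apply Lemma 2(b) with $\ell=J_*$ to the pairs whose empirical law, or mean squared error, is at distance at least $\epsilon$ from the claimed limit. The resulting pair would be the unique minimizer, and $\bar q=q$ because $\partial_q\phi>0$. This is a contradiction, so Lemma 3 gives the first two assertions.

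Weak convergence does not distinguish small coefficients from zero ones, so the error rates need a further argument.

*Claim.* Fix $\epsilon>0$. For all small $h$, every admissible pair for which $B=\{h\le|Y|\le2h\}$ has probability at least $\epsilon$ satisfies $J>J_*+\rho_+h^2$.

Suppose this fails along a sequence $h\to0$. By Lemma 2(a) the pairs converge to the minimizer, and so do $q$, $t$ and $\bar u$. Let $J^0$ be the cost after setting $Y=G=0$ on $B$, and put $z=X+\tau Z$.

Holding $\bar u$ fixed shows that this operation lowers the last two terms of $J$ by at least $2\sqrt c\,E[|Y|;B]+o(h)$. It changes $q$ and $t$ by $O(h)$, so it lowers $\phi$ by $-2aE[Yz;B]+o(h)$. Hence
$$J-J^0\ge2ah\,E[(\zeta-|z|)_+;B]-4ah\,E[(|z|-\zeta)_+;B]+o(h).$$
In the limit $Y=\eta(z)$, so the second expectation tends to zero. The first then stays bounded below, because $P(B)\ge\epsilon$ and $z$ has a density. Since $J^0\ge J_*$, the difference $J-J_*$ is at least of order $h$. This proves the claim.

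Now suppose that at least $\epsilon d$ indices have $0<|\hat x_i|\le h$. For each of them, multiply both $\hat x_i$ and $\hat\gamma_i$ by $1+h/|\hat x_i|$. By (1), the term $x_i^2/\gamma_i$ grows by $h|e_i|$. By concavity, $\log|\Sigma|$ grows by at most the sum of these $h|e_i|$. The squared residual changes by at most $-2h\sum|e_i|+\rho_+h^2d$.

The linear terms cancel. The new point therefore has $\mathcal L\le J_*+\rho_+h^2+o_P(1)$, and at least $\epsilon d$ of its coefficients have magnitude in $[h,2h]$. By Lemma 2(b) and the claim, this has probability tending to zero.

So the fraction of indices with $0<|\hat x_i|\le h$ is negligible as $h\to0$. The same holds for $\xi$ by assumption. The joint frequencies of $\{\xi_i=0\}$ and $\{\hat x_i=0\}$ therefore converge to the joint probabilities of $\{X=0\}$ and $\{|X+\tau Z|\le\zeta\}$. ∎

### 3.2 Ranges in which the problem is stable

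**Theorem 2.** *(a) For every $\mu$ there are $\beta_0,\alpha_0>0$ such that the problem is stable whenever $\alpha\ge\alpha_0$, $\beta\le\beta_0$ and $P(0<|X|<\alpha)\le\alpha^{-2}$.*

*(b) For every $\alpha$ there is $\kappa_0>1$ such that the problem is stable for every $X$ whenever $\rho_+/\rho_-\le\kappa_0$.*

Part (a) allows any condition number and any positive rank fraction. Its last hypothesis holds at all sufficiently small noise levels, and at every noise level if $\beta\le\alpha^{-2}$. Part (b) covers uninflated ARD on Gaussian libraries with large $\delta$.

**Lemma 4.** *Every minimizer of $J$ has $t>0$. If (3) is attained at some $u\in(0,u_+)$ with $2A(u)>A(\bar u)$, then the minimizer solves (5).*

*Proof.* We have $\phi(q,0)=q$. Splitting (3) according to whether $A(u)\ge1/2$ gives $\phi(q,t)\le q-t\sqrt{2/\alpha}$ for small $t$.

If a minimizer has $t=0$, we may replace $Z$ by a copy independent of $(X,Y,G)$. Adding $1_{Z>M}$ to $Y$ and reoptimizing $G$ then costs $O(P(Z>M))$. It gains at least $\sqrt{2/\alpha}\,MP(Z>M)$, which is a contradiction for large $M$.

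For the second assertion, modify $(Y,G)$ on an event of small probability while holding $\bar u$ fixed. To first order, the cost changes by the expected change in $a(Y-X-\tau Z)^2+Y^2/G+\log(1+cG)$. This quantity is therefore minimized almost surely, which gives (5). ∎

**Lemma 5.** *There are $\beta_0,C>0$, depending only on $\mu$, with the following property. Let $\alpha\ge1$, $\beta\le\beta_0$ and $J(\bar q)\le Ep_1(X)$. Put $c=A(\bar u)$ and $N=E[Y^2/G+\log(1+cG);X=0]$. Then*
$$c\ge1/C,\qquad \bar q+N\le C(\beta+1/\alpha).$$
*If $\alpha$ is large enough, then $c\ge0.9$.*

*Proof.* Fix $u_1\in(0,\min(u_+,1))$. If $t^2\le u_1\bar q/2$, then $\phi\ge A(u_1)\bar q/2-1/\alpha$.

Otherwise, we use $E[WZ;X\ne0]\le\sqrt{\beta\bar q}$ and the bound $E[|WZ|;B]\le\sqrt{\bar q}\,(3P(B))^{1/4}$, valid for any event $B$. They show that $P(X=0,|W|>\epsilon\sqrt{\bar q})\ge\epsilon$ for a constant $\epsilon>0$, so $N\ge\epsilon^2p_c(\sqrt{\bar q})$. In both cases, for a constant $\epsilon'>0$,
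$$\phi(\bar q,t)+N/2\ge\epsilon'M-1/\alpha,\qquad M=\min\{\bar q,\ p_c(\sqrt{\bar q})\}. \tag{7}$$

Next, $p_1(X)\le\log(1/c)+p_c(Y)+p_c(W)$. By concavity, $E[p_c(W);X\ne0]\le\sqrt\beta\,p_c(\sqrt{\bar q})$. For small $\beta$ this is at most $\epsilon'M/2+C\beta$. The hypothesis and (7) now give
$$\epsilon'M/2+N/2+\psi(\bar u)\le1/\alpha+C\beta+\beta\log(1/c).$$
For every $r\in(0,u_+)$ we have $\psi(\bar u)\ge r\log(A(r)/c)$. Fixing $r$ with $A(r)\ge0.95$ yields both bounds on $c$. The display then bounds $M+N$. Hence $\bar q$ is bounded and comparable to $M$. ∎

*Proof of Theorem 2.* (a) A minimizer exists by Lemma 2(a). Comparison with $Y=X$ shows that Lemma 5 applies to it.

If $|X|\ge\alpha$, the bounds on $p_c'$ give $p_c(X)-p_c(Y)\le4(|W|+W^2)/\alpha$. In general the difference is at most $2|W|$. Comparing with $Y=X$ at the same $\bar u$ therefore gives $\phi+N\le C/\alpha$. By (7), $q+N\le C/\alpha$.

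It follows that $E[|W|;X=0]\le C/\alpha$. Truncating $Z$ at $\alpha^{1/4}$ gives $\sqrt\alpha\,t\le C(\sqrt\beta+\alpha^{-1/4})$. The expression in (3) is at most $q-u/\alpha$, and at $u=\sqrt\alpha\,t$ it is at least $q-Ct/\sqrt\alpha$. Its maximizer thus satisfies $0<u\le C\sqrt\alpha\,t$, which is small.

By Lemma 4 every minimizer solves (5), with $\bar u\le u$ and
$$a,c\in[0.9,1],\qquad \tau_1:=\sqrt\alpha\,\tau\in[1/2,C].$$
Since $E\eta'^2\le Cu$, condition (6) holds.

It remains to prove uniqueness. By (2), the functions $\eta(z)-z$ and $s^2$ are Lipschitz in $(z,a,c)$. They and their partial derivatives are $O(1/(1+|z|))$. So $\sqrt\alpha\,W$, $1-s^2$ and their derivatives in $(a,c,\tau_1)$ are

* $O(1+|Z|)$ when $|X|\ge\alpha$;
* $O(\sqrt\alpha+|Z|)$ when $0<|X|<\alpha$;
* $O(|Z|\,1_{|Z|\ge\sqrt\alpha/C})$ when $X=0$.

With $u=E[WZ]/\tau$, the map $(a,c,\tau_1)\mapsto(u,\bar u,\alpha q)$ therefore has Lipschitz constant $C(\beta+1/\alpha)$. The map back, given by (5), has Lipschitz constant $C$. For small $\beta_0$ and large $\alpha_0$, any two solutions coincide.

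(b) Here $a,c\in[\rho_-,1]$. Taking $b=-\rho_-/2$ in (4) and comparing with $Y=X$ gives $\rho_-q/2-2/\alpha\le\phi\le2\sqrt q$. Thus $q\le C(\alpha)$, and only $u\le1+\alpha q$ matters in (3).

As $\rho_+/\rho_-\to1$ we have $u_+\to\infty$. The identity $\int\frac{\rho-A}{A+u(\rho-A)}\,d\mu=0$ and the implicit function theorem show that $A\to1$ in $C^2$ on bounded intervals. Hence Lemma 4 applies, $\tau_1$ is near one, and (6) holds. The first map above now has Lipschitz constant $C(\alpha)$, while that of the second tends to zero. ∎

## 4 Thresholding Based Methods

The methods M-STSBL, L-STSBL and MAP-STSBL of [1] run ARD, discard the terms that are zero or fail a test, and recurse on the rest. Each therefore misses every term that ARD misses. We bound this number from below without assuming that ARD is stable.

### 4.1 A sufficient condition for a missed term

Fix an index $i$, and project $y$ and the other columns onto $\theta_i^\perp$. Let $\gamma^\perp$ be a global minimizer of the loss $L^\perp$ of the projected problem, with posterior mean $x^\perp$ and posterior covariance $S$. Put
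$$f=\frac{\Theta_{-i}^T\theta_i}{\|\theta_i\|},\qquad z=\frac{\theta_i^T(y-\Theta_{-i}x^\perp)}{\|\theta_i\|^2}.$$

**Lemma 6.** *For any library, if $\log(1+f^TSf)+\|\theta_i\|^2z^2\le1$, then every global minimizer of $L$ has $\hat\gamma_i=0$.*

*Proof.* For given $\gamma_{-i}$, let $z(\gamma_{-i})$ and $v(\gamma_{-i})\ge\|\theta_i\|^{-2}$ be the posterior mean and variance of $\xi_i$ under a flat prior on that coordinate. The rank-one update of the evidence [9], combined with the restricted likelihood identity [10], reads
$$L(\gamma)=L^\perp(\gamma_{-i})+\log\big(\|\theta_i\|^2(v+\gamma_i)\big)+\frac{z^2}{v+\gamma_i}.$$
At $\gamma_{-i}=\gamma^\perp$ the mean is the $z$ defined above, and $\|\theta_i\|^2v=1+f^TSf$. Taking $\gamma_i=0$ gives $\min L\le\min L^\perp+1$.

A minimizer with $\hat\gamma_i>0$ would have $v+\hat\gamma_i=z^2$, and hence $L>\min L^\perp+1$. ∎

### 4.2 Sparsity properties for Gaussian features

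From now on we fix the limiting law $X_0$ of the unscaled coefficients, so that $X=X_0/(\sqrt\alpha\,\sigma)$. We assume that $x_0$, the essential infimum of $|X_0|$ on $\{X_0\ne0\}$, is positive. The limit $d\to\infty$ is always taken before $\sigma\to0$.

**Theorem 3.** *For Gaussian libraries with any $\delta>0$ there are $\beta_0,f_0,q_0>0$, depending only on $\delta$, such that the following holds for $\beta\le\beta_0$ and $\alpha=1$. Every global minimizer of $L$ has $FP\ge f_0$ with probability tending to one, and*
$$\liminf_{d\to\infty}E[FN]\ge\exp\Big(-\frac{(1+o(1))\,x_0^2}{2\sigma^2(1+q_0/\delta)}\Big)\qquad(\sigma\to0).$$

*Proof.* All statements about a minimizer $(x,\gamma)$ below hold with probability tending to one. Write $w=x-\xi$, and let $S$ be its posterior covariance. We use two standard facts [11]: all column norms tend to one, and for some $\epsilon_1>0$ every set of at most $\epsilon_1d$ columns has smallest singular value at least $1/2$.

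*Step 1: overfitting.* By (1), $|\theta_j^T(\nu-\Theta w)|\le\|\theta_j\|$. Hence $\rho_+^2\|w\|^2\ge\sum_j(|\theta_j^T\nu|-\|\theta_j\|)_+^2$, and
$$\|w\|^2/d\ge q_0:=E(|Z|-1)_+^2/(2\rho_+^2).$$
Suppose $w$ were supported on a set $T$ of size $\epsilon d\le\epsilon_1d$. Then $\|w\|\le4(\|\Theta_T^T\nu\|+\|e_T\|)$, which is below $\sqrt{q_0d}$ for a small constant $\epsilon$. For $\beta\le\epsilon/2$ this gives the bound on $FP$.

*Step 2: $S$ is bounded.* Taking $x=\xi$ gives $\min\mathcal L\le Ep_1(X)+o_P(1)$. By Lemmas 2(b) and 5, $\|w\|^2/d\le C$. In Lemma 5 we also have $P(G\ge K)\le\beta+N/\log(1+cK)$. So for a large constant $K$, fewer than $\epsilon_1d$ indices have $\gamma_j\ge K$.

Split a unit vector on the support of $\gamma$ as $v_1+v_2$, with $v_1$ carried by these indices. Its quadratic form under $S^{-1}=\Theta^T\Theta+\operatorname{diag}(\gamma)^{-1}$ is at least
$$(\|v_1\|/2-\sqrt{\rho_+}\|v_2\|)_+^2+\|v_2\|^2/K.$$
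Hence $\|S\|\le C$.

*Step 3: the trace of $S$.* Consider any subsequential limit $(Y,G)$ of the empirical law of $(x,\gamma)$, and let $c=A(\bar u)$. Compare $\gamma$ with the choice $g_c(x_j)$, using Lemma 1. This gives $E[Y^2/G+\log(1+cG)]\le Ep_c(Y)$. Hence $G=g_c(Y)$, and $Y^2/G=cG/(1+cG)$.

By (1), $S_{jj}=\gamma_j-x_j^2$. These entries are bounded, so $\operatorname{tr}S/d\to E[G-Y^2]=\bar u/c$. Also by (1),
$$\sum_j\frac{x_j^2}{\gamma_j}=\langle\Theta w,\nu-\Theta w\rangle+\sum_{\xi_j\ne0}(x_j-w_j)e_j\le\frac{\|\nu\|^2}4+C\sqrt\beta\,d .$$
By Fatou's lemma, $\bar u\le\delta/3$ for small $\beta$. Since $c=1-\bar u/\delta$, we obtain $\operatorname{tr}S/m\le1/2+o(1)$.

*Step 4: missed terms.* The projected problem of Section 4.1 is again a Gaussian problem, so Steps 1–3 apply to it. Conditionally on $\theta_i$ and the projected data, $f\sim\mathcal N(0,I/m)$ and
$$z\sim\mathcal N\Big(\xi_i,\ \frac{1+\|x^\perp-\xi_{-i}\|^2/m}{\|\theta_i\|^2}\Big).$$
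Steps 2 and 3 give $f^TSf\le1$ with probability tending to one. Since $\log2+1/4<1$, Lemma 6 yields
$$P(\hat\gamma_i=0)\ge\min_{1+q_0/\delta\,\le\,r^2\le\,C}P(|\xi_i+rZ|\le1/2)-o(1).$$
This holds along any sequence of indices with $\xi_i$ bounded. Average it over the positive fraction of indices with $0<\sigma|\xi_i|<x_0+\epsilon$. Then let $\sigma\to0$, and finally $\epsilon\to0$. ∎

## 5 Comparison

Call $\alpha$ *regular* if the problem is stable for all small $\sigma$, and the solution of (5) converges as $\sigma\to0$ to a limit with $0<u<u_+$, $0<\tau<\infty$ and $2a>c$. Every $\alpha$ covered by Theorem 2 at small noise is regular, because the Lipschitz bounds in its proof pass to the limiting equations.

For regular $\alpha$, Theorem 1 gives
$$FN=\exp\Big(-(I_\alpha+o(1))\frac{x_0^2}{2\sigma^2}\Big),\qquad I_\alpha=\lim_{\sigma\to0}\frac1{\alpha\tau^2}.$$
For orthonormal features $I_\alpha=1$ for every $\alpha$. With correlated features the exponent depends on the inflation.

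**Theorem 4.** *Let $\alpha$ be regular. In the limit $\sigma\to0$,*
$$0<FP<1-\operatorname{erf}\sqrt{\alpha/2},\qquad I_\alpha<A(\beta).$$
*If $\beta\le\beta_0(\mu)$, then $I_\alpha\to A(\beta)$ as $\alpha\to\infty$.*

Thus false positives persist as the noise vanishes, and the orthogonal rate is a strict upper bound for them. For Gaussian libraries, $\sigma^2/A(\beta)$ is the variance of a least squares coefficient fitted on the true support.

*Proof.* At the limiting parameters put $u_0=E[\eta(\tau Z)Z]/\tau$ and $e_0=E\eta(\tau Z)^2/\tau^2$. Since $0\le\eta(z)/z<1$ and $\eta$ is nonlinear, we have $u_0^2<e_0<u_0<1$.

As $\eta(z)-z\to0$ at infinity, the limits of $u$ and $q/\tau^2$ are $\beta+(1-\beta)u_0$ and $\beta+(1-\beta)e_0$. The last equation of (5) becomes
$$I_\alpha=A(u)+|A'(u)|(1-\beta)(u_0-e_0). \tag{8}$$
Hence $I_\alpha>a$. Also $\bar u\le u$, so $c\ge a$. Therefore $\alpha_*=\alpha cI_\alpha/a^2$ is finite and exceeds $\alpha$.

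Next let $0<b<b'$ satisfy $u(b)=u$ and $u(b')=\beta$. For $\rho\sim\mu$ put $h=\rho/(\rho+b)$, $h'=\rho/(\rho+b')$ and $M=E[h(1-h)]$. From $A=ub/(1-u)$ we get $|A'|/A=1/M-1/(u(1-u))$. Using $e_0>u_0^2$ in (8),
$$I_\alpha<A(u)+|A'(u)|\frac{(u-\beta)(1-u)}{1-\beta}=\frac b{1-\beta}\Big(\beta+\frac{u(u-\beta)}M\Big).$$
Now $u-\beta=(b'/b-1)E[h'(1-h)]$. The function $h'/h$ increases with $\rho$, while $1-h$ decreases. Chebyshev's association inequality under the measure $h\,d\mu/u$ gives $uE[h'(1-h)]\le\beta M$. Hence $I_\alpha<\beta b'/(1-\beta)=A(\beta)$.

Finally, in Theorem 2(a) we have $\zeta/\tau\ge\sqrt\alpha/C$. So $u_0,e_0\to0$ as $\alpha\to\infty$, and (8) tends to $A(\beta)$. ∎

**Corollary.** *Consider Gaussian libraries with any $\delta>0$, and let $\beta$ be small enough in terms of $\delta$. For any target false positive rate in $(0,1)$ there are $\alpha$ and $\epsilon>0$ such that, for all small $\sigma$:*

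1. *The false positive rate of ARDvi is below the target and below that of ARD.*
2. *The expected false negative rates of ARD, and of every sequential thresholding method at every threshold, exceed that of ARDvi by a factor of at least $e^{\epsilon/\sigma^2}$.*

*The same holds for every spectrum for which $\alpha=1$ is regular, provided $\beta\le\beta_0(\mu)$.*

*Proof.* Take $\beta$ so small that $1-\beta/\delta>(1+q_0/\delta)^{-1}$, take $\alpha$ large, and combine Theorems 2(a), 3 and 4. For the last statement, use $I_1<A(\beta)$ and the positivity of the limiting $FP$ in place of Theorem 3. ∎

## 6 Discussion

In the stable range, correlation affects the error formulas of [1] only through the function $A$. For Gaussian libraries, (5) says that the effective noise variance in the original units is $\sigma^2+\mathrm{MSE}/\delta$. Falsely selected terms contribute to the second summand. This is how stronger regularization can reduce the number of missed terms.

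Several questions remain open.

* Outside the ranges of Theorem 2, stability is a hypothesis of Theorem 1. We have not checked it for the particular ill-conditioned examples of [1], and we give no exact rates when it fails.
* Our results concern global maximizers of the evidence and, in Theorem 1, KKT points of nearly the same value. We do not prove that the reweighted $\ell^1$ iteration reaches them.
* The noise variance is held fixed, whereas the experiments of [1] relearn it.

## Appendix A: Proof of Lemma 1

The truncation bound holds because $\partial\log|\Sigma|/\partial\log\gamma_i=\gamma_ic_i\in[0,1]$.

For semicontinuity, let $G_n\to G$ in law, with minimizers $\bar u_n$. If $A(\bar u_n)\to0$, then $\psi(\bar u_n)\to\infty$. Otherwise pass to a convergent subsequence and use Fatou's lemma. On laws supported in $[0,K]$, $\Lambda$ is also an infimum of continuous functions, and hence is continuous there.

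Fix $K$. For $\gamma\in[0,K]^d$, the function $d^{-1}\log|\Sigma|$ is $C/\sqrt d$-Lipschitz in $O$ for the Frobenius norm. It has the same law on both components of the orthogonal group. By concentration on $SO(d)$ [12], it deviates from its mean by $\epsilon$ with probability at most $2e^{-d^2\epsilon^2/C}$.

It is also $\rho_+$-Lipschitz in $\|\gamma\|_\infty$, so a net of size $(C/\epsilon)^d$ makes the concentration uniform. It remains to identify the limit for deterministic $\gamma$ whose empirical law tends to that of some $G$. The case $G=0$ is immediate.

By asymptotic freeness [13], the limit is $F(1)$, where $F(k)=\int\log(1+kz)\,d(\mu\boxtimes\operatorname{law}G)$. The $S$-transform of a law $\pi$ is given by $S_\pi(-r)=k(1-r)/r$, where $k$ solves $\int\frac{kz}{1+kz}\,d\pi=r$. It is multiplicative under $\boxtimes$ [14], and $S_\mu(-r)=1/A(r)$. Therefore $r=kF'(k)$ solves
$$r=E\frac{kA(r)G}{1+kA(r)G}.$$
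By the envelope theorem, this root also equals $k\,\partial_k\Lambda(kG)$. Both $F(k)$ and $\Lambda(kG)$ vanish at $k=0$, so they agree. Finally, let $K\to\infty$ slowly. ∎

## Appendix B: Proof of Lemma 2

We use Gordon's comparison theorem [15, 16] in the following form. Let $\mathcal K\subset\mathbb R^n\times\mathbb R^k$ be compact, and let $B\in\mathbb R^{k\times n}$, $h\in\mathbb R^k$ and $f\in\mathbb R^n$ be independent and standard Gaussian. Then
$$P(\exists(x,r)\in\mathcal K:Bx=r)\le2P\big(\exists(x,r)\in\mathcal K:\ \big\|r-\|x\|h\big\|\le\langle f,x\rangle\big). \tag{9}$$
Gordon's theorem was applied to a single random projection in [17]. We transfer it to a full Haar matrix by revealing a small block of rows at a time.

Call $T\subset S^{n-1}\times S^{n-1}$ *$p$-thin* if $\sup_T(\langle g,w\rangle^2+\langle g',v\rangle^2)\le pn$ with probability at least $1/2$, where $g,g'$ are independent standard Gaussian vectors. For $p<0$ only the empty set is $p$-thin.

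**Lemma 7.** *Fix $\epsilon\in(0,1)$. Uniformly over $(1-\epsilon)$-thin sets $T$ in dimension $d$, $P(\exists(w,v)\in T:Ow=v)\to0$.*

*Proof.* We may take $T$ compact. Fix $\lambda>0$, small in terms of $\epsilon$. Let $T$ be $p$-thin in dimension $n$, with $0\le p\le1-\epsilon$, and put $k=\lfloor\lambda n\rfloor$.

Write $O=V^T\operatorname{diag}(I_k,O')U$ with $U,V,O'$ independent and Haar. Let $U_1,V_1$ be the first $k$ rows of $U,V$, and let $U_2,V_2$ be the remaining rows. Then $Ow=v$ exactly when $U_1w=V_1v$ and $O'U_2w=V_2v$.

Take standard Gaussian $g,g'\in\mathbb R^{n-k}$, and put
$$e=U_2^Tg/\|g\|,\qquad e'=V_2^Tg'/\|g'\|,\qquad r=\langle e,w\rangle^2+\langle e',v\rangle^2,\qquad p'=p-\tfrac34\epsilon\lambda .$$
We claim that, with probability $1-o(1)$, every $(w,v)\in T$ with $U_1w=V_1v=z$ satisfies
$$r<p'(1-\|z\|^2). \tag{10}$$

Let $w_\perp$ and $v_\perp$ be the projections of $w$ and $v$ off $e$ and $e'$. Given $e$, the matrix $U_1$ is the polar factor of $B(I-ee^T)$ with $B$ standard Gaussian. The singular values of this matrix lie in $\sqrt n(1\pm2\sqrt\lambda)$ with probability $1-o(1)$. Hence $z_1=Bw_\perp/\sqrt n$ is within $2\sqrt\lambda\|z\|$ of $z$. The same holds for the analogous $z_2=B'v_\perp/\sqrt n$.

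Consider the compact set of tuples $(w,v,z,z_1,z_2)$ with $(w,v)\in T$ and $\|z\|\le1$ that obey these two distance bounds and violate (10). Apply (9) to $B$ and then to $B'$. It suffices to show that, with probability $1-o(1)$, no such tuple satisfies
$$\|z_1-h_1\|\le s_1:=\frac{\langle f,w_\perp\rangle}{\sqrt n},\qquad\|z_2-h_2\|\le s_2:=\frac{\langle f',v_\perp\rangle}{\sqrt n},$$
where $h_1=\|w_\perp\|h/\sqrt n$ and $h_2=\|v_\perp\|h'/\sqrt n$.

For a fixed angle $\varphi$, the vector $\sqrt n\,e\cos\varphi+f\sin\varphi$ is standard Gaussian up to an error of norm $o(\sqrt n)$. The same is true, independently, for $e',f'$. Thinness, Gaussian concentration and a finite net of pairs of angles give $r+s_1^2+s_2^2\le p+o(1)$ throughout $T$.

Moreover, both $\|h_1\|^2+\|h_2\|^2$ and $\|h_1+h_2\|^2$ equal $(2-r)\lambda+o(1)$. Expanding $\|z-h_1\|^2+\|z-h_2\|^2$ therefore gives, with an absolute constant $C$,
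$$p\ge r+\|z\|^2+\big(\|z\|-\sqrt{(2-r)\lambda}\big)^2-C\sqrt\lambda\,(\|z\|^2+\lambda). \tag{11}$$
The failure of (10) gives $r\ge p'-p\|z\|^2\ge p-\lambda-\|z\|^2$. Then (11) forces $\|z\|^2=O(\lambda)$ and $r=p+O(\lambda)$. Substituting back into (11),
$$p\ge p'+\big(\sqrt{2-p}\,\|z\|-\sqrt\lambda\big)^2+(1-p)\lambda-C\lambda^{3/2}.$$
For small $\lambda$ the right side exceeds $p$. This contradiction proves the claim.

By Fubini's theorem, with probability $1-o(1)$ over $(U,V)$, (10) holds with conditional probability at least $3/4$. In that case all the relevant pairs have $\|z\|<1$, and the compact set
$$T'=\{(U_2w,V_2v)/\|U_2w\|:\ (w,v)\in T,\ U_1w=V_1v\}$$
is $(p-\epsilon\lambda/2)$-thin in dimension $n-k$. If $T$ meets the graph of $O$, then $T'$ meets the graph of $O'$.

Iterate this step. After at most $2/(\epsilon\lambda)+1$ steps the set is empty, and the dimension remains proportional to $d$ throughout. ∎

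*Proof of Lemma 2(b).* The vector $\tilde\nu=O\Theta^T\nu$ is $\mathcal N(0,\operatorname{diag}(\rho_i)/\alpha)$ and independent of $O$. We have
$$\|y-\Theta x\|^2-\|\nu\|^2=H(O(x-\xi)),\qquad H(v)=\sum_i(\rho_iv_i^2-2\tilde\nu_iv_i).$$
Pass to a subsequence and condition on values of $\tilde\nu$ that obey the laws of large numbers used below, and for which the probability in the statement stays bounded below. In particular $H\ge-2d/\alpha$.

Let $T_d$ be the set of pairs $(x-\xi,v)$ such that some $(x,\gamma)\in\mathcal A_d$ satisfies
$$\frac{H(v)}d+\frac1d\sum_i\frac{x_i^2}{\gamma_i}+\Lambda(\gamma\wedge K_d)\le\ell+o(1), \tag{12}$$
where the $o(1)$ term tends to zero slowly. By Lemma 1, $T_d$ meets the graph of $O$ with probability bounded below.

Apply Lemma 7 to the normalized pairs of equal norm, and let $\epsilon\to0$ slowly. With probability at least $1/2$ over $g,g'$, some $(w,v)\in T_d$ then satisfies
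$$\|w\|=\|v\|,\qquad\langle g,w\rangle^2+\langle g',v\rangle^2\ge(1-o(1))\,d\|w\|^2 .$$
This is trivially true if $(0,0)\in T_d$. Choose such $g,g'$ that also obey the laws of large numbers, and put $q_d=\|w\|^2/d$ and $t_d=\langle g,w\rangle/d$. Changing the sign of $g$ if necessary, $t_d\ge0$.

For $b>-\rho_-$ put $v_i^0=\tilde\nu_i/(\rho_i+b)$. Completing the square and applying Cauchy–Schwarz gives
$$H(v)+b\|v\|^2\ge\frac{\langle g',v-v^0\rangle^2}{\sum_ig_i'^2/(\rho_i+b)}-\sum_i\frac{\tilde\nu_i^2}{\rho_i+b}.$$
Since $\langle g',v^0\rangle=o(d)$, for every rational $b>-\rho_-$ we get
$$H(v)/d\ge(q_d-t_d^2)/\chi(b)-bq_d-u(b)/\alpha-o(1+q_d). \tag{13}$$

Suppose $q_d\to\infty$. Then (12) and (13) force $\liminf t_d^2/q_d>0$, so a positive fraction of the $|x_i|$ tend to infinity. The second term of (12) is bounded, so a positive fraction of the $\gamma_i$ tend to infinity too. By semicontinuity the third term then diverges, which is a contradiction.

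Hence, along a subsequence, $q_d\to\bar q<\infty$ and the empirical law of $(\xi_i,g_i,x_i,\gamma_i)$ converges to that of some $(X,Z,Y,G)$. Uniform integrability gives $t_d\to E[WZ]$. Fatou's lemma, Lemma 1 and (13) give $J(\bar q)\le\ell$.

*Proof of Lemma 2(a).* The last two paragraphs apply verbatim to a minimizing sequence, since $\phi\ge-1/\alpha$. In the stable case, $\partial_q\phi>0$ forces $\bar q=q$. ∎

## Appendix C: Proof of Lemma 3

We run vector approximate message passing [18] from a stationary initialization, in the manner of [19]. The iteration uses $\xi$ and serves only as an existence proof.

Let $b$ correspond to the solution $u$ of (5), and write $\chi=\chi(b)$. Put
$$\omega=\chi^{-2}\int\frac{d\mu}{(\rho+b)^2}-1>0,\qquad \omega_0=\frac1\alpha\int\frac{\rho\,d\mu}{(\rho+b)^2},\qquad f(r,\xi)=\eta(\xi+r)-\xi-ur .$$
Start from an independent $r^1\sim\mathcal N(0,\tau^2I)$, and set
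$$p^k=f(r^k,\xi),\qquad v_i^k=\frac{(Op^k)_i/\chi+\tilde\nu_i}{\rho_i+b},\qquad r^{k+1}=\frac{O^T(v^k-Op^k)}u .$$

Let $F(\kappa)=E[f(R,X)f(R',X)]$, where $R,R'$ are centered Gaussians, independent of $X$, with variance $\tau^2$ and covariance $\kappa$. Put $\Psi=(\omega F+\omega_0)/u^2$. By the Hermite expansion, $F$ is nonnegative, strictly increasing and convex on $[0,\tau^2]$. It satisfies $F(\tau^2)=q-t^2$ and $F'(\tau^2)=E\eta'^2-u^2$.

Stationarity of (4) reads $\omega(q-t^2)+\omega_0=t^2$, which says that $\Psi(\tau^2)=\tau^2$. Differentiating the definition of $A$ gives $|A'|/A=\omega/(u^2-\omega u(1-u))$. So the second inequality of (6) says that $\Psi'(\tau^2)<1$. Hence the sequence $\kappa_1=0$, $\kappa_{j+1}=\Psi(\kappa_j)$ increases strictly to $\tau^2$.

We show by induction that the following hold in probability, with second moments.

* The empirical law of $(\xi,r^1,\dots,r^k)$ tends to that of $(X,R_1,\dots,R_k)$. Here $R$ is centered Gaussian and independent of $X$, with variances $\tau^2$ and $E[R_jR_l]=\kappa_j$ for $j<l$.
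* The empirical law of $(\rho,\tilde\nu,Op^1,\dots,Op^k)$ converges. In the limit the last $k$ coordinates are centered Gaussian and independent of the first two, with variances $F(\tau^2)$ and covariances $F(\kappa_j)$ for $j<l$.

Both covariance matrices are positive definite. Each is a nonnegative nondecreasing function of $\min(j,l)$ plus a positive diagonal.

Given the past, $O$ is Haar subject to its known action on the earlier $p^j$ and on the $r^j$ with $j\ge2$. Since $E\,\partial_rf=0$, Stein's identity shows that $p^k$ is asymptotically orthogonal to every $r^j$. Hence, up to an error of norm $o(\sqrt d)$, $Op^k$ is a deterministic combination of the earlier $Op^j$ and a fresh Gaussian vector.

Next, $\int\big(\frac1{\chi(\rho+b)}-1\big)d\mu=0$, so $v^k-Op^k$ is asymptotically orthogonal to every $Op^j$. In the same way, $r^{k+1}$ is a combination of $r^2,\dots,r^k$ and a fresh Gaussian vector. The covariances follow because $O$ preserves inner products. This completes the induction.

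The second limit gives $\|v^k\|^2/d\to(1+\omega)(q-t^2)+\omega_0=q$. It follows that
$$H(v^k)/d\to(q-t^2)/\chi-u/\alpha-bq=\phi(q,t).$$
Put $x^k=\eta(\xi+r^k)$ and $\gamma^k=g_c(x^k)$. Then $O(x^k-\xi)-v^k=uO(r^k-r^{k+1})$, and the squared norm of this vector, divided by $d$, tends to $2u^2(\tau^2-\kappa_k)$.

The first limit and Lemma 1 show that the last two terms of $\mathcal L(x^k,\gamma^k)$ tend to $E[Y^2/G]+\Lambda(G)$. Letting $d\to\infty$ and then $k\to\infty$ gives $\min\mathcal L\le J_*+o_P(1)$. ∎
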